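# Remarks on the Strong Law of Large Numbers for Density Estimators with Rough Kernels under Association

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent observations and bandwidth $n^{-\alpha}$, $0<\alpha<1$, every bounded compactly supported kernel gives a strongly consistent density estimator at continuity points. We show that this fails for stationary associated sequences, and find the regularity that such a kernel needs. If the covariances decay exponentially, a bound on the $L^1$ modulus of continuity of the kernel guarantees consistency if and only if the bound satisfies Dini's condition. If they are $O(r^{-\beta})$ with $\beta>\max\{4\alpha,3\alpha/(1-\alpha)\}$, an $L^1$ Hölder exponent $\gamma$ guarantees it if and only if $\gamma>2/(2+\beta-4\alpha)$. If they are merely summable and $\alpha=1/4$, the kernels that always work are exactly those equal almost everywhere to a Riemann integrable function.

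**Key Words:** Strong law of large numbers, associated random variables, kernel density estimation, Dini condition, Riemann integrability.

## 1 Introduction

Random variables are associated, in the sense of Esary, Proschan and Walkup (1967), if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Independent variables are associated, and so are nondecreasing functions of associated variables.

Let $\{X_i\}$ be a strictly stationary associated sequence with finite variance and marginal density $f$, and put $c(r)=\operatorname{Cov}(X_1,X_{1+r})$. By a *kernel* we mean a bounded Borel probability density with compact support. We study

$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad h_n=n^{-\alpha},\quad 0<\alpha<1. \tag{1.1}$$

Dewan and Prakasa Rao (1997) give two theorems on the almost sure convergence of $f_n(x)$. The first, for associated data with exponentially decaying covariances and $\alpha<1/4$, takes $K$ differentiable and of bounded variation. The second, for independent data, drops both requirements. Can they be dropped under association too, and if not, what must replace them?

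The other results for associated data known to us take $K$ Lipschitz or of bounded variation; see Bagai and Prakasa Rao (1995), Roussas (1991) and Douge (2007). The same restrictions appear for related non-mixing processes in Ragache and Wintenberger (2006) and Dedecker and Merlevède (2017). We know of no earlier result showing that some regularity is necessary for associated data. The question concerns only the strong law: convergence in probability passes from smooth kernels to all kernels by approximation in $L^1$.

We measure regularity by

$$\omega_K(t)=\sup_{|v|\le t}\int|K(y+v)-K(y)|\,dy .$$

Bounded variation corresponds to $\omega_K(t)=O(t)$. Section 2 proves a strong law for triangular arrays of rough functions of $\{X_i\}$, and Section 3 constructs sequences for which it fails. In Section 4 the two sides meet, giving the following exact conditions for strong consistency over a whole class of sequences.

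| Covariances | Bandwidth | Condition |
|---|---|---|
| $c(r)=O(e^{-ar})$ | $0<\alpha<1$ | $\omega_K=O(\omega)$ suffices iff $\int_0^1\omega(t)\,dt/t<\infty$ |
| $c(r)=O(r^{-\beta})$, $\beta>\max\{4\alpha,\frac{3\alpha}{1-\alpha}\}$ | $0<\alpha<1$ | $\omega_K=O(t^\gamma)$ suffices iff $\gamma>\frac2{2+\beta-4\alpha}$ |
| $\sum r^{4\alpha-1}c(r)<\infty$ | $0<\alpha\le\frac14$ | $K$ works iff it is a.e. equal to a Riemann integrable function |

In the first row $\omega$ is a concave modulus of continuity. We also show that for $h_n=n^{-1/5}$ no rate of covariance decay prevents almost sure failure at every point of the support. These failures recall Marstrand's (1970) disproof of Khinchin's conjecture, where an equidistribution theorem valid for intervals breaks down for measurable sets.

## 2 SLLN for Triangular Arrays of Rough Functions

Throughout, $N$ runs over the powers of 2 and is large when necessary, and $H=N^{-\alpha}$. The letter $C$ denotes constants independent of $n$ and $N$. We write $|A|$ for Lebesgue measure, $\langle y\rangle$ for the unit mass at $y$, and $\nu(g)=\int g\,d\nu$. A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$.

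The first lemma is a form of Newman's (1980) inequality. The argument is that of Denuit, Dhaene and Ribas (2001) and Christofides and Vaggelatou (2004).

**Lemma 2.1:** *Let $Z_0,\dots,Z_m$ be associated with finite variances, let $\mathbf Z=(Z_1,\dots,Z_m)$, and let $Z_0'$ be a copy of $Z_0$ independent of them all. If $\Phi\in C^2$ has bounded first and second derivatives, then*

$$|E\Phi(Z_0,\mathbf Z)-E\Phi(Z_0',\mathbf Z)|\le\sum_{j=1}^m\|\partial_0\partial_j\Phi\|_\infty\operatorname{Cov}(Z_0,Z_j).$$

*Proof:* The difference equals $\int\operatorname{Cov}(1\{Z_0>t\},\partial_0\Phi(t,\mathbf Z))\,dt$. With $a_j=\|\partial_0\partial_j\Phi\|_\infty$, both functions $\sum a_jz_j\pm\partial_0\Phi(t,\mathbf z)$ are nondecreasing in $\mathbf z$. So the integrand is at most $\sum a_j\operatorname{Cov}(1\{Z_0>t\},Z_j)$ in absolute value. Integrate in $t$. ∎

Fix a point $x$ near which $f$ is bounded, and put $Y_i=(x-X_i)/H$. These variables are associated and have covariances $c(r)/H^2$. On each fixed bounded interval their density is at most $CH$.

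**Lemma 2.2:** *Let $0<\rho<(1-\alpha)/2$, $L=\lceil N^{1-\alpha-2\rho}\rceil$ and $0<s\le1$. Consider at most $N$ pairs $(g,B)$, where $B\subset\{1,\dots,N\}$ and $g$ is smooth, vanishes outside a fixed bounded interval, and satisfies $|g|\le C$, $|g'|\le C/s$. Then*

$$E\max_{(g,B)}\Big|\frac1{NH}\sum_{i\in B}\{g(Y_i)-Eg(Y_i)\}\Big|\le CN^{-\rho}\log N+\frac{CN^{3\alpha}}{s^2}\sum_{1\le j\le N/L}c(jL).$$

*Proof:* Put $m=N/L$, so that $mH\asymp N^{2\rho}$. The normalized sum is the average, over the $L$ residue classes $R$ modulo $L$, of

$$Z_{g,B}=\frac1{mH}\sum_{i\in B\cap R}\{g(Y_i)-Eg(Y_i)\}.$$

It is enough to bound $E\max|Z_{g,B}|$ for one class. With $\lambda=N^\rho$, we use the familiar smooth majorant of the maximum,

$$\Phi=\lambda^{-1}\log\sum_{(g,B)}\big(e^{\lambda Z_{g,B}}+e^{-\lambda Z_{g,B}}\big).$$

As a function of the $Y_i$, it satisfies $|\partial_i\partial_j\Phi|\le C\lambda(mHs)^{-2}$ for $i\ne j$. Replace the at most $2m$ variables of the class by independent copies, one at a time. By Lemma 2.1, $E\Phi$ changes by at most

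$$C\lambda(mHs)^{-2}\,mH^{-2}\sum_{j\le m}c(jL)\le CN^{3\alpha}s^{-2}\sum_{j\le m}c(jL).$$

For independent variables, $\operatorname{Var}g(Y_i)\le CH$ and $\lambda\le CmH$ give $Ee^{\pm\lambda Z_{g,B}}\le\exp(C\lambda^2/(mH))\le C$. Jensen's inequality then gives $E\Phi\le\lambda^{-1}\log(CN)$. ∎

The next lemma is the main step. It shows that several distant blocks of observations are unlikely to crowd into the same member of a family of thin sets. The covariance term is not multiplied by the size of the family.

Fix $b>0$ and a smooth compactly supported $\zeta\ge0$ equal to 1 on $[-b-1,b+1]$.

**Lemma 2.3:** *Fix an integer $q\ge2$ and $\varepsilon,C_0>0$. Let $0<\delta\le1$, and let $A_n\subset[-b,b]$ be at most $N$ Borel sets whose $\delta$-neighbourhoods have measure at most $\eta$. Let $B_1,\dots,B_q\subset\{1,\dots,N\}$ be at mutual distances at least $r\ge1$, and put $\nu_a=(NH)^{-1}\sum_{i\in B_a}\langle Y_i\rangle$. Then*

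$$P\Big(\max_a\nu_a(\zeta)\le C_0,\ \max_n\min_a\nu_a(A_n)\ge\varepsilon\Big)\le CN\eta^q+\frac{C\sup_{j\ge r}c(j)}{\delta^2H^4}.$$

*Proof:* Let $W=\bigcup_nA_n^q\subset\mathbb R^q$. Mollify the indicator of its $\delta/2$-neighbourhood in the maximum norm. This gives a smooth $\Psi$ with $1_W\le\Psi\le1$, supported in $[-b-1,b+1]^q$, with $\int\Psi\le N\eta^q$, and with first and second derivatives at most $C/\delta^2$. Write $\Psi[\sigma_1,\dots,\sigma_q]$ for its integral against a product of measures.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[0,C_0]$ and to 0 on $[C_0+1,\infty)$. Put $\tilde\nu_a=\chi(\nu_a(\zeta))\nu_a$, $\mu_a=E\nu_a$ and

$$e_a=E\,\Psi[\mu_1,\dots,\mu_a,\tilde\nu_{a+1},\dots,\tilde\nu_q],\qquad 0\le a\le q.$$

The probability in question is at most $e_0/\varepsilon^q$. The $\mu_a$ have bounded densities on $[-b-1,b+1]$, so $e_q\le CN\eta^q$.

To compare $e_{a-1}$ with $e_a$, let $\mathbf Y=(Y_j:j\in B_{a+1}\cup\dots\cup B_q)$ and

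$$\Phi(y,\mathbf Y)=\Psi[\mu_1,\dots,\mu_{a-1},\langle y\rangle,\tilde\nu_{a+1},\dots,\tilde\nu_q].$$

Since $\tilde\nu_a\le\nu_a$,

$$e_{a-1}\le\frac1{NH}\sum_{i\in B_a}E\Phi(Y_i,\mathbf Y).$$

If each $Y_i$ is replaced by an independent copy, the right side becomes $e_a$.

For $j\in B_l$, $l>a$, a derivative in $Y_j$ falls either on $\chi(\nu_l(\zeta))$ or on the atom at $Y_j$. In both cases it produces a factor $(NH)^{-1}$. Wherever the resulting term is nonzero, the measures involved have bounded mass on $[-b-1,b+1]$. Hence $|\partial_y\partial_j\Phi|\le C/(NH\delta^2)$, and Lemma 2.1 gives

$$e_{a-1}\le e_a+\frac{N}{NH}\cdot\frac{CN}{NH\delta^2}\cdot\frac{\sup_{j\ge r}c(j)}{H^2}.$$

Sum over $a$. ∎

**Theorem 2.4:** *Let $g_n$ be uniformly bounded Borel functions vanishing outside a fixed bounded interval, with $\omega_{g_n}\le C\omega$ for a modulus $\omega$. Put*

$$X_{ni}=n^\alpha\{g_n(n^\alpha(x-X_i))-Eg_n(n^\alpha(x-X_i))\},\qquad S_n=\sum_{i=1}^nX_{ni}.$$

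*Let $c(r)\le Cu(r)$ with $u$ nonincreasing on $[1,\infty)$, and let $\rho,L$ be as in Lemma 2.2. Assume the following for large $N$.*

*(B₁) There are $\sigma>0$ and $s_N\in(0,1]$ such that*

$$\omega(s_N)=O(N^{-\sigma}),\qquad\sum_NN^{3\alpha}s_N^{-2}\sum_{1\le j\le N/L}u(jL)<\infty.$$

*(B₂) For every $M\ge1$ there are $t_N\in(0,s_N]$ such that*

$$\sum_NN\omega(t_N)<\infty,\qquad\sum_NN^{4\alpha+2\rho}\Big(\frac{\omega(t_N)}{t_N}\Big)^2u(N/M)<\infty.$$

*Then $S_n/n\to0$ a.s.*

*Proof:* For $N/2<n\le N$ put $G_n(y)=(N/n)^{1-\alpha}g_n((n/N)^\alpha y)$. Then

$$\frac{S_n}n=\frac1{NH}\sum_{i\le n}\{G_n(Y_i)-EG_n(Y_i)\}.$$

We have $\omega_{G_n}\le C\omega$ and $|G_n|\le C_1$ for a constant $C_1$. Choose $b$ so that all $G_n$ vanish outside $[-b+1,b-1]$, and $C_0>1$ so that $E\zeta(Y_1)\le(C_0-1)H$.

Let $\varepsilon>0$. Choose an integer $q\ge2$ with $q\min(\sigma,\rho)>1$, then a power of two $M\ge2qC_0/\varepsilon$, and then $t=t_N$ from (B₂). Write $s=s_N$. Let $\phi$ be a smooth density on $[-1,1]$ and $\phi_s=s^{-1}\phi(\cdot/s)$. Decompose

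$$G_n=G_n*\phi_s+R_n+Q_n,\qquad R_n=G_n*\phi_t-G_n*\phi_s,\qquad Q_n=G_n-G_n*\phi_t.$$

Using $\int\phi'=0$ and $\omega(s)/s\le\omega(t)/t$, we get

$$\|Q_n\|_1\le C\omega(t),\qquad\|R_n\|_1\le C\omega(s),\qquad\|R_n'\|_1\le C\omega(t)/t.$$

The contribution of $G_n*\phi_s$ to $S_n/n$ tends to zero a.s., by Lemma 2.2 and (B₁). Put $\nu=(NH)^{-1}\sum_{i\le N}\langle Y_i\rangle$. The contribution of $Q_n$ also tends to zero a.s., because

$$\sum_N\sum_{N/2<n\le N}E\nu(|Q_n|)\le C\sum_NN\omega(t_N)<\infty.$$

It remains to treat $R_n$, for which $E\nu(|R_n|)\to0$. Let $A_n=\{|R_n|>\varepsilon\}$ and $\delta=N^{-\rho}\omega(1)t/\omega(t)\le1$. If $y$ is within $\delta$ of $A_n$, then

$$\varepsilon\le|R_n(y)|+\int_{y-\delta}^{y+\delta}|R_n'|.$$

Integrating in $y$, the $\delta$-neighbourhood of $A_n$ has measure at most $\eta=CN^{-\min(\sigma,\rho)}$.

Split $\{1,\dots,N\}$ into $M$ consecutive blocks of equal length, and write $\nu=\nu_1+\dots+\nu_M$ accordingly. By Lemma 2.2 applied to $\zeta$, almost surely $\nu_a(\zeta)\le C_0/M$ for all $a$ and all large $N$.

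Apply Lemma 2.3, with level $\varepsilon/M$ and $r=N/M$, to each choice of $q$ blocks whose indices have the same parity. The bounds are summable in $N$, by (B₂) and the choice of $q$. So almost surely, for large $N$ and every $n\in(N/2,N]$, fewer than $2q$ blocks have $\nu_a(A_n)\ge\varepsilon/M$. Therefore

$$\nu(A_n)\le\varepsilon+2qC_0/M\le2\varepsilon,\qquad\nu(|R_n|)\le(C_0+4C_1)\varepsilon.$$

Thus $\limsup|S_n/n|\le(C_0+4C_1)\varepsilon$ a.s., and $\varepsilon$ is arbitrary. ∎

**Remark 2.5:** The strong law of Dewan and Prakasa Rao (1997) assumes a bound, their (2.3), on the oscillation of the row sums between consecutive squares. In their application it is checked with the bandwidth held fixed over that range. For a rough kernel, a tiny change of bandwidth can alter every nonzero summand. Theorem 2.4 assumes no relation between different $g_n$. In particular, it covers any bandwidths $h_n\asymp n^{-\alpha}$, however irregular.

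## 3 Associated Sequences that Detect Roughness

Replacing $X_i$ by $x-X_i$ preserves association and covariances. In this section we therefore take $x=0$ and write $f_n(0)=(nh_n)^{-1}\sum K(X_i/h_n)$. Let $f$ be any density with finite variance that is continuous and positive at 0.

Fix $0<a<b$ and $\ell=\log(b/a)$. For $N$ in an infinite set $\mathcal N$ of powers of 2, suppose that we are given numbers $\delta=\delta_N\downarrow0$ (monotonicity is not needed) and points

$$z_j=z_{N,j}\in[ae^{(j-1)\delta},ae^{j\delta}),\qquad1\le j\le J=\lfloor\ell/\delta\rfloor.$$

For $N/2<n\le N$ put

$$T_n(\theta)=\frac1J\sum_{j=1}^JK\big(z_je^{\theta\delta}(n/N)^\alpha\big),\qquad\bar T_n=\int_0^1T_n(\theta)\,d\theta,$$

and, for a fixed $\varepsilon>0$,

$$\Theta_N=\Big\{\theta\in[\tfrac12,1]:\max_{N/2<n\le N}|T_n(\theta)-\bar T_n|\ge\varepsilon\Big\}.$$

**Lemma 3.1:** *If $\sum_N|\Theta_N|=\infty$, there is a strictly stationary associated sequence with marginal density $f$ such that*

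$$c(r)\le C\sum_{N\in\mathcal N,\ 2N>r}\delta_N^2N^{-4\alpha},\qquad r\ge1, \tag{3.1}$$

*and almost surely $f_n(0)$ does not converge to $f(0)$.*

*Proof:* *The sequence.* Let $V_{N,j}$ be independent and uniform on $[0,1]$, and put

$$\theta_{N,i}=\Big(\max_{i\le j<i+2N}V_{N,j}\Big)^{2N}.$$

Each $\theta_{N,i}$ is uniform on $[0,1]$, and $\theta_{N,i}$, $\theta_{N,i+r}$ are independent for $r\ge2N$. For a small $\kappa>0$ define the measures

$$\pi_{N,\theta}=\frac{\kappa H}J\sum_{j=1}^J\langle Hz_je^{\theta\delta}\rangle,\qquad\bar\pi_N=\int_0^1\pi_{N,\theta}\,d\theta.$$

No point lies in more than two of the intervals $[z_j,z_je^\delta)$. So $\bar\pi_N$ has density at most $C\kappa$, and it is carried by $[aH,2bH]$ for large $N$. These last intervals have bounded overlap as $N$ varies. Discard finitely many $N$ and take $\kappa$ small. Then $\sum_N\bar\pi_N\le\mu$, where $\mu$ is the law with density $f$.

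Given the $\sigma$-field $\mathcal V$ of all the $V_{N,j}$, let the $X_i$ be independent with laws

$$\mu+\sum_N(\pi_{N,\theta_{N,i}}-\bar\pi_N).$$

The sequence is strictly stationary with marginal law $\mu$. The conditional laws increase stochastically with the $V_{N,j}$. For bounded nondecreasing functions $F,G$ of finitely many $X_i$, both terms in

$$\operatorname{Cov}(F,G)=E\operatorname{Cov}(F,G\mid\mathcal V)+\operatorname{Cov}(E[F\mid\mathcal V],E[G\mid\mathcal V])$$

are therefore nonnegative, since independent variables are associated. So $\{X_i\}$ is associated.

Up to a constant, $E[X_i\mid\mathcal V]$ is the sum over $N$ of the independent terms $\kappa H^2\big(J^{-1}\sum_jz_j\big)e^{\theta_{N,i}\delta}$. Each has variance at most $CH^4\delta^2$. This gives (3.1).

*Decomposition of the estimator.* Write $f_n(0)=Ef_n(0)+\sum_ND_{n,N}+W_n$, where

$$D_{n,N}=\frac1{nh_n}\sum_{i\le n}(\pi_{N,\theta_{N,i}}-\bar\pi_N)\big(K(\cdot/h_n)\big),\qquad W_n=f_n(0)-E[f_n(0)\mid\mathcal V].$$

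Every conditional law gives mass $O(h_n)$ to the support of $K(\cdot/h_n)$. Hence $E[W_n^2\mid\mathcal V]\le C/(nh_n)$. Also

$$\sum_NE|D_{n,N}|\le\Delta_n(K):=\frac1{h_n}\sum_N\int_0^1\big|(\pi_{N,\theta}-\bar\pi_N)(K(\cdot/h_n))\big|\,d\theta.$$

The seminorm $\Delta_n$ is at most $C\|\cdot\|_1$, because $\sum\bar\pi_N$ has bounded density. For a Lipschitz function with compact support, only those $N$ with $H\le Ch_n$ contribute, each at most $C\delta_N(H/h_n)^2$, so $\Delta_n\to0$. By approximation in $L^1$, $\Delta_n(K)\to0$.

*Divergence.* Let $E_N$ be the event that $\theta_{N,1},\dots,\theta_{N,N}$ have a common value $\theta$ lying in $\Theta_N$. These events are independent.

With probability at least $1/3$, the maximum of $V_{N,1},\dots,V_{N,3N-1}$ is attained at an index in $[N,2N]$, and then the values coincide. The location of the maximum is independent of its value, whose $2N$-th power has density at least $\theta^{1/2}$. So $P(E_N)\ge|\Theta_N|/5$.

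On $E_N$, let $n\in(N/2,N]$ be the first index with $|T_n(\theta)-\bar T_n|\ge\varepsilon$. Then

$$|D_{n,N}|=\kappa(n/N)^\alpha|T_n(\theta)-\bar T_n|\ge\kappa\varepsilon/2.$$

This index depends only on $(V_{N,j})_j$, which is independent of the terms $D_{\cdot,N'}$ with $N'\ne N$. Since $Ef_n(0)\to f(0)$, the bounds above show that

$$E_N'=E_N\cap\Big\{\max_{N/2<n\le N}|f_n(0)-f(0)|\ge\kappa\varepsilon/4\Big\}$$

has probability $(1-o(1))P(E_N)$.

When $\sum P(E_N')=\infty$, the inequality of Kochen and Stone (1964) states that

$$P(E_N'\text{ i.o.})\ge\limsup_{m\to\infty}\frac{\big(\sum_{N\le m}P(E_N')\big)^2}{\sum_{N,N'\le m}P(E_N'\cap E_{N'}')}.$$

As $P(E_N'\cap E_{N'}')\le P(E_N)P(E_{N'})$ for $N\ne N'$, the right side is 1. ∎

**Lemma 3.2:** *Let $0\le\eta_N\le1/N$, $\sum_NN\eta_N=\infty$ and $\Lambda_N\to\infty$. There are a symmetric kernel $K$, uniform on a subset of $[-1,1]$, and a strictly stationary associated sequence with marginal density $f$, such that*

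$$\omega_K(t)\le Ct+C\sum_N\min(\eta_N,\Lambda_Nt),\qquad c(r)\le C\sum_{2N>r}\Lambda_N^{-2}N^{-4\alpha}\quad(r\ge1),$$

*and almost surely $f_n(0)$ does not converge to $f(0)$.*

*Proof:* Let $\mathcal N$ consist of the sufficiently large $N$ with $\eta=\eta_N>0$. Write $\Lambda=\Lambda_N\ge1/\alpha$. For $\lambda\in[\Lambda,2\Lambda]$ and $N/2<n\le N$, consider the arcs of $\mathbb R/\mathbb Z$

$$I_n=[0,\eta]-\lambda\alpha\log(n/N).$$

Take $\lambda$ uniformly distributed. For $n\ne m$, the variable $\lambda\alpha|\log(n/m)|$ is uniform on some $[w,2w]$ with $w\ge\alpha\Lambda/N\ge\eta$. At most $3w$ integers, all positive, lie at distance less than $\eta$ from this interval. So $E|I_n\cap I_m|\le6\eta^2$, and for some $\lambda$,

$$\sum_{n,m}|I_n\cap I_m|\le N\eta/2+6(N\eta/2)^2\le2N\eta.$$

By the Cauchy–Schwarz inequality, $|\bigcup I_n|\ge N\eta/8$. Choose $\psi$ so that $\psi+\bigcup I_n$ meets $[\frac12,1]$ in measure at least $N\eta/16$. Put

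$$A_N=\{v\in[\tfrac14,1]:\lambda\log v-\psi\in[0,\eta]+\mathbb Z\},\qquad A=\bigcup_{N\in\mathcal N}A_N.$$

The set $A_N$ has measure at most $C\eta$ and consists of at most $C\Lambda$ intervals. Let $K$ be the uniform density on $[-1,1]\setminus(A\cup-A)$. Since

$$|A\,\triangle\,(A+v)|\le\sum_N|A_N\,\triangle\,(A_N+v)|,$$

the bound on $\omega_K$ follows.

Take $[a,b]=[\frac12,\frac34]$ and $\delta=1/\lambda$, and choose the $z_j$ in $e^{\delta\mathbb Z}$. If $\theta\in\psi+I_n$, all the points $z_je^{\theta\delta}(n/N)^\alpha$ lie in $A_N$, so $T_n(\theta)=0$. For uniformly distributed $j$ and $\theta$, this point has a bounded density. Hence

$$\bar T_n\ge\tfrac12(1-C|A|)\ge\tfrac14,$$

provided the least element of $\mathcal N$ is large enough. Thus $|\Theta_N|\ge N\eta_N/16$ with $\varepsilon=1/4$, and Lemma 3.1 applies. ∎

## 4 Applications

Consider a condition on the covariances. Call a kernel *consistent under this condition* if $f_n(x)\to f(x)$ a.s. at each continuity point $x$ of $f$, for every strictly stationary associated sequence with finite variance and a marginal density $f$ that satisfies the condition. Since $Ef_n(x)\to f(x)$ at such points, Theorem 2.4 with $g_n=K$ gives sufficient conditions.

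We begin with rapid decay. Assume:

(A) $u:[1,\infty)\to(0,1)$ is nonincreasing, and $u(Dr)\le u(r)^2$ for some $D>1$ and all $r\ge1$.

This holds for $u(r)=\exp(-ar^b)$ with any $a,b>0$. By iteration, (A) implies that $u$ is bounded by a function of this form.

**Theorem 4.1:** *Let $0<\alpha<1$, let $u$ satisfy (A), and let $\omega$ be a modulus. Every kernel with $\omega_K=O(\omega)$ is consistent under $c(r)=O(u(r))$ if and only if*

$$\sum_{n\ge1}\omega(u(n))<\infty. \tag{4.1}$$

*For $u(r)=e^{-ar}$ this is Dini's condition $\int_0^1\omega(t)\,dt/t<\infty$.*

*Proof:* By monotonicity, for any $\kappa>0$, (4.1) is equivalent to $\sum_NN\omega(u(\kappa N))<\infty$. It implies $\omega(u(r))=O(1/r)$.

Suppose that (4.1) holds. Take

$$\rho=\sigma=(1-\alpha)/4,\qquad s_N=u(N^\rho),\qquad t_N=u(N/(D^2M)).$$

Then $L\ge N^{2\rho}$. For large $N$, (A) gives $u(L)\le s_N^4$ and $u(N/M)\le t_N^4$. Both $s_N$ and $t_N$ decrease faster than every power of $N$. So (B₁) and (B₂) hold.

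Suppose that (4.1) fails. Put

$$\tau_N=u(2N)^2,\qquad\Lambda_N=\tau_N^{-1/2},\qquad d_N=\omega(\tau_N)-\omega(\tau_{2N}).$$

Since $\tau_N\ge u(2DN)$,

$$2\sum_NNd_N\ge\sum_NN\omega(\tau_N)=\infty.$$

Let $\eta_N=\min(d_N,1/N)$ if $d_N\ge N^{-2}$, and $\eta_N=0$ otherwise. Then $\sum N\eta_N=\infty$, and the sequence of Lemma 3.2 has $c(r)\le Cu(r)$.

It remains to bound $\omega_K(t)$ for $t\le1$. The terms with $\tau_N\le t$ contribute at most $\sum_{\tau_N\le t}d_N\le\omega(t)$. If $\tau_N>t$ and $\eta_N>0$, concavity gives

$$\omega(t)\ge t\,\omega(\tau_N)/\tau_N\ge t/(N^2\tau_N),$$

so $\Lambda_Nt\le N^2\tau_N^{1/2}\omega(t)$. As $\sum N^2\tau_N^{1/2}<\infty$ and $t\le\omega(t)/\omega(1)$, we obtain $\omega_K=O(\omega)$. ∎

Thus, under the covariance assumption of Dewan and Prakasa Rao (1997), the bound $\omega_K(t)=O(\log^{-p}(1/t))$ suffices for $p>1$ and does not suffice for $p=1$.

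**Theorem 4.2:** *Let $0<\alpha<1$, $\beta>\max\{4\alpha,3\alpha/(1-\alpha)\}$ and $0<\gamma\le1$. Every kernel with $\omega_K(t)=O(t^\gamma)$ is consistent under $c(r)=O(r^{-\beta})$ if and only if*

$$\gamma>\gamma^*=\frac2{2+\beta-4\alpha}.$$

*Proof:* Let $\gamma>\gamma^*$. Take $s_N=N^{-\rho}$, $\sigma=\gamma\rho$ and $t_N=N^{-(1+\rho)/\gamma}$. We have

$$\sum_{j\le N/L}(jL)^{-\beta}\le C\big(L^{-\beta}+N^{1-\beta}/L\big)\log N.$$

So the terms of the series in (B₁) are at most

$$C\big(N^{3\alpha+2\rho-\beta(1-\alpha-2\rho)}+N^{4\alpha+4\rho-\beta}\big)\log N.$$

The terms of the two series in (B₂) are $N^{-\rho}$ and

$$O\big(N^{4\alpha+2\rho+2(1+\rho)(1/\gamma-1)-\beta}\big).$$

All these exponents are negative for small $\rho$, and Theorem 2.4 applies.

Conversely, use Lemma 3.2 with $\eta_N=1/N$ and $\Lambda_N=N^{(\beta-4\alpha)/2}$. Then $c(r)=O(r^{-\beta})$. Splitting the sum at $N=t^{-\gamma^*}$ gives $\omega_K(t)=O(t^{\gamma^*})$. ∎

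For $\alpha\le1/4$, the hypothesis on $\beta$ is just $\beta>4\alpha$. For the customary choice $\alpha=1/5$, the critical exponent is $10/(6+5\beta)$.

Theorems 4.1 and 4.2 concern classes of kernels. On the boundary $\beta=4\alpha$, where $\gamma^*$ reaches 1, the individual kernels can be characterized. For $\alpha=1/4$, the covariance condition below is summability, which is condition (2.1) of Dewan and Prakasa Rao (1997) for the underlying sequence.

**Theorem 4.3:** *Let $0<\alpha\le1/4$. A kernel is consistent under $\sum_{r\ge1}r^{4\alpha-1}c(r)<\infty$ if and only if it is equal almost everywhere to a Riemann integrable function.*

*Proof:* *Sufficiency.* Changing $K$ on a null set almost surely changes no $f_n(x)$. Write $f_n^g$ for (1.1), at the point $x$, with $g$ in place of $K$.

First let $g$ be smooth, compactly supported and constant near 0. Let $n_k=\lfloor\kappa^k\rfloor$ with $\kappa>1$, and $g_k(y)=g((x-y)/h_{n_k})$. Put

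$$\Gamma_r(y,z)=\operatorname{Cov}(1\{X_1>y\},1\{X_{1+r}>z\})\ge0.$$

Hoeffding's identity, in the form used by Newman (1980), gives

$$\iint\Gamma_r=c(r),\qquad\operatorname{Cov}(g_k(X_1),g_k(X_{1+r}))=\iint g_k'(y)g_k'(z)\Gamma_r(y,z)\,dy\,dz.$$

On the support of $g_k'$ we have $|x-y|\asymp h_{n_k}$, so these supports have bounded overlap. Let $c_k(r)$ be the integral of $\Gamma_r$ over $(\operatorname{supp}g_k')^2$. Then $\sum_kc_k(r)\le Cc(r)$, and

$$\sum_k\operatorname{Var}f_{n_k}^g\le C\sum_kn_k^{4\alpha-1}\sum_{0\le r<n_k}c_k(r)\le C\sum_{r\ge0}(r+1)^{4\alpha-1}c(r)<\infty.$$

Hence $f^g_{n_k}\to f(x)\int g$ a.s. By squeezing, the same holds for $g=1_{[0,v]}$ and $g=1_{[-v,0]}$, for each $v>0$.

For these $g$, the count $nh_nf_n^g$ is monotone in the sample size and in the bandwidth separately. Comparing $n$ with its neighbours $n_k,n_{k+1}$ and letting $\kappa\downarrow1$ gives convergence along all $n$. Convergence extends to step functions by linearity, and to Riemann integrable functions by squeezing.

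*Necessity.* Let $K^*(v)$ and $K_*(v)$ be the essential upper and lower limits of $K$ at $v$. They are upper and lower semicontinuous respectively, and $K_*\le K\le K^*$ a.e. If $K^*=K_*$ a.e., then $K^*$ is a.e. continuous and is a Riemann integrable version of $K$.

So if there is no such version, one of $K^*-K$ and $K-K_*$ has positive integral over an interval not containing 0. By reflection, take this interval to be $[a,b]\subset(0,\infty)$. We treat the first case; the second is the same with the inequalities reversed. Define $m$ and $\varepsilon>0$ by

$$m=\frac1\ell\int_a^bK(v)\frac{dv}v,\qquad m+4\varepsilon=\frac1\ell\int_a^bK^*(v)\frac{dv}v.$$

For large $l$, let $J=2^l$ and $\delta=\ell/J$. In each open cell $(ae^{(j-1)\delta},ae^{j\delta})$ choose a Lebesgue point $z_j$ at which $K$ is at least its essential supremum over the cell, minus $\varepsilon$. Then

$$J^{-1}\sum_jK(z_j)\ge m+3\varepsilon.$$

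For $\theta\in[\frac12,1]$ put

$$n(\theta)=\lceil Ne^{-\theta\delta/\alpha}\rceil\in(N/2,N],\qquad\tau(\theta)=\theta\delta+\alpha\log(n(\theta)/N)\in[0,2/N].$$

The map $\tau$ has at most $N\delta/\alpha+1$ affine pieces, each of slope $\delta$. For $N\ge1/\delta$, it therefore carries Lebesgue measure to a measure with density at most $CN$. Hence

$$\int_{1/2}^1\Big|T_{n(\theta)}(\theta)-\frac1J\sum_jK(z_j)\Big|\,d\theta\le\frac CJ\sum_jN\int_0^{2/N}|K(z_je^\tau)-K(z_j)|\,d\tau.$$

For fixed $l$, the right side tends to zero as $N\to\infty$. Choose increasing $N=N_l$ making it at most $\varepsilon/4$. Then $T_{n(\theta)}(\theta)\ge m+2\varepsilon$ on a set of measure at least $1/4$.

On the other hand, $\ell\,\bar T_{n(\theta)}$ is the sum of the integrals of $w\mapsto K(e^w)$ over the logarithms of the cells, each shifted by at most $\delta$. The shifted intervals overlap at most twice. Approximation in $L^1$ by continuous functions shows that $\bar T_{n(\theta)}\to m$ as $l\to\infty$, uniformly in $\theta$.

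Thus $|\Theta_{N_l}|\ge1/4$ for large $l$, and Lemma 3.1 applies. By (3.1),

$$\sum_{r\ge1}r^{4\alpha-1}c(r)\le C\sum_l\delta_{N_l}^2<\infty.\qquad∎$$

**Remark 4.4:** In the three theorems, the counterexample may have any prescribed marginal density with finite variance that is continuous and positive at $x$. Failure occurs with probability one. Smoothness of $f$ is therefore no substitute for regularity of $K$.

Finally, the failure need not be confined to one point, nor to specially built sequences. Part (b) concerns the time reversal of the standard non-mixing autoregression (Andrews (1984)). It is associated, with uniform marginal and $c(r)=2^{-r}/12$.

**Theorem 4.5:** *Let $\alpha=1/p$ for an integer $p\ge2$.*

*(a) For every positive nonincreasing $u$, there are a kernel and a strictly stationary associated sequence, uniform on $[0,1]$ and with $c(r)\le u(r)$ for $r\ge1$, such that almost surely, for every $x$, $f_n(x)=0$ for infinitely many $n$.*

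*(b) Let $X_i=\sum_{j\ge1}2^{-j}\xi_{i+j}$, where the $\xi_j$ are independent and uniform on $\{0,1\}$. There is a kernel such that almost surely, for every rational $x$, $f_n(x)=0$ for infinitely many $n$.*

*Proof:* Let $\|v\|$ be the distance from $v$ to $\mathbb Z$, and $\eta_k=2^{-k-4}$. In both parts, $K$ is uniform on $[-1,1]\setminus A$ for a 1-periodic set $A$ of measure at most $1/4$ per period. It suffices to find arbitrarily large integers $m$ with $m(x-X_i)\in A$ for all $i\le m^p$, since then $f_{m^p}(x)=0$.

(a) For $k\ge1$ put $M_k=k/\eta_k$ and $L_k=2^kM_k^p$, and put $L_0=1$. With independent uniform $V_{k,j}$, let

$$\theta_{k,i}=\Big(\max_{i\le j<i+L_k}V_{k,j}\Big)^{L_k}.$$

Choose integers $Q_k\ge2$, and put $\lambda_0=1$, $\lambda_{k+1}=Q_k\lambda_k$. Take them so large that $Q_k\ge M_k/\eta_k$ and $\lambda_k^{-2}\le2^{-k}u(L_k)$ for $k\ge1$. Then

$$X_i=\sum_{k\ge0}\lfloor Q_k\theta_{k,i}\rfloor/\lambda_{k+1}$$

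is stationary, associated and uniform, and $c(r)\le\sum_{L_k>r}\lambda_k^{-2}\le u(r)$ for $r\ge1$.

The values $\theta_{k,i}$, $i\le M_k^p$, coincide with probability at least $1-2^{1-k}$. So almost surely they coincide for all large $k$. The points $\lambda_kX_i$, $i\le M_k^p$, then lie within $1/Q_k$ of a single point $y$ modulo 1.

For any $x$, Dirichlet's theorem gives a multiple $m$ of $k$ with $k\le m\le M_k$ and $\|m(\lambda_kx-y)\|\le\eta_k$. Hence $\|\lambda_km(x-X_i)\|\le2\eta_k$ for $i\le m^p$. Take

$$A=\bigcup_{k\ge1}\{v:\|\lambda_kv\|\le2\eta_k\}.$$

(b) We have $X_i=2^iU\bmod1$ with $U$ uniform. Choose $M_k\ge2$ so that the set $\mathcal P_k$ of primes in $(M_k,2M_k]$ has at least $4^k$ elements. Put $N_k=(2M_k)^p$ and $\varepsilon_k=\eta_k/N_k$. Let $Z_k$ count the pairs $(m,j)$ with

$$m\in\mathcal P_k,\qquad N_k<j\le2N_k,\qquad\|m2^jk!\,U\|\le\varepsilon_k.$$

Then $EZ_k=2\eta_k\,\#\mathcal P_k\ge2^{k-3}$.

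The $l$-th Fourier coefficient of $1\{\|v\|\le\varepsilon_k\}$ is at most $\min(2\varepsilon_k,1/|l|)$ in absolute value. By Parseval's identity and the Cauchy–Schwarz inequality, the indicators of $\|aU\|\le\varepsilon_k$ and $\|a'U\|\le\varepsilon_k$, for positive integers $a,a'$, have covariance at most $C\varepsilon_k\gcd(a,a')/\sqrt{aa'}$.

For the pairs $(m,j)$ and $(m',j')$, this is at most $C\varepsilon_k2^{-|j-j'|/2}$, with a further factor $1/M_k$ if $m\ne m'$. So $\operatorname{Var}Z_k\le C\,EZ_k$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $Z_k>0$ for all large $k$.

Let $(m,j)$ be counted by $Z_k$, and let $k!\,x\in\mathbb Z$. Then $\|2^{j-i}k!\,m(x-X_i)\|\le\varepsilon_k$ for all $i\le N_k$. Take

$$A=\bigcup_{k\ge1}\ \bigcup_{1\le j\le2N_k}\{v:\|2^jk!\,v\|\le\varepsilon_k\},$$

whose measure per period is at most $\sum_k4\eta_k=1/4$. ∎

## References

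Andrews DWK (1984) Non-strong mixing autoregressive processes. J Appl Probab 21: 930–934

Bagai I, Prakasa Rao BLS (1995) Kernel-type density and failure rate estimation for associated sequences. Ann Inst Statist Math 47: 253–266

Christofides TC, Vaggelatou E (2004) A connection between supermodular ordering and positive/negative association. J Multivariate Anal 88: 138–151

Dedecker J, Merlevède F (2017) Density estimation for β-dependent sequences. Electron J Stat 11; arXiv:1605.05055

Denuit M, Dhaene J, Ribas C (2001) Does positive dependence between individual risks increase stop-loss premiums? Insurance Math Econom 28: 305–308

Dewan I, Prakasa Rao BLS (1997) Remarks on the strong law of large numbers for a triangular array of associated random variables. Metrika 45: 225–234

Douge L (2007) Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densité pour des variables aléatoires associées. C R Acad Sci Paris Ser I 344: 515–518

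Esary J, Proschan F, Walkup D (1967) Association of random variables with applications. Ann Math Statist 38: 1466–1474

Kochen S, Stone C (1964) A note on the Borel–Cantelli lemma. Illinois J Math 8: 248–251

Marstrand JM (1970) On Khinchin's conjecture about strong uniform distribution. Proc London Math Soc (3) 21: 540–556

Newman CM (1980) Normal fluctuations and the FKG inequalities. Commun Math Phys 74: 119–128

Ragache N, Wintenberger O (2006) Convergence rates for density estimators of weakly dependent time series. In: Dependence in Probability and Statistics. Springer, New York; arXiv:math/0603254

Roussas GG (1991) Kernel estimates under association: strong uniform consistency. Statist Probab Letters 12: 393–403
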